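# Output identification by deleting points

Claude

*Autonomous unpublished manuscript*

**Abstract** Fine and Mansour characterized, through the separation dimension $d$, the number of queries needed to find an example of each label among $s$ unlabeled points with binary labels. Their bounds are $\Omega(\min\{d,s\})$ and $O(d^2\log^2 s)$. We give a self-contained proof in which the upper bound comes from repeating one step: delete a point that is never the only one with the missing label. The proof gives $d+1$ queries. Omitting the last query gives the best deterministic bound in terms of $d$, for every $d\ge2$.

**Keywords** Active sampling · Output identification · Separation dimension · Star number · Transductive learning

## 1 Introduction

When a system is tested, one input that triggers each behavior may be all that is needed. Fine and Mansour (2007) formalized this goal as *output identification*. In its transductive form, an algorithm receives $s$ unlabeled points, queries some of their labels, and must return a representative of every label that occurs.

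Their main result concerns binary labels. For a class of separation dimension $d$, they show that $O(d^2\log^2 s)$ queries suffice and that $\Omega(\min\{d,s\})$ may be required. The work lies in the upper bound, whose proof has four parts. It groups the functions by the size of their support, counts incidences to find a point of high degree in each group, tracks the shrinking of the groups, and applies Sauer's lemma.

We replace all four parts by one observation. After the first query only one label is missing. Among any more than $d$ points, the definition of $d$ supplies a point that cannot be the only one with that label, and this point can be discarded without a query. We repeat until at most $d$ points remain, and query them. This gives both upper bounds of Fine and Mansour (their Theorem 4 and Corollary 1), without the logarithms. We also prove their lower bound (their Theorem 3), using their hard instance. No outside result is used.

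The order $O(d)$ is not new. Fine and Mansour report a personal communication from Gilad-Bachrach (2006), who simplified their proof and matched their lower bound. We know of no written account of that argument, so we cannot compare ours with it or exclude that the two coincide.

The closest published technique we know is the specifying-set argument for the *star number*, a near relative of the separation dimension. It is due to Hanneke and Yang (2015, Theorem 13 and Lemma 44), with variants in Hanneke (2024, Appendix G) and Hanneke and Shaeiri (2026, Sect. 3.5). Centered star numbers are also used for related search problems by Dughmi et al. (2026) and Devale et al. (2026). Adapted to our task, with first label 0, the argument has three steps:

1. Restrict the class to the sample, and choose a minimal set $T$ on which at most one restricted function vanishes.
2. For each $x\in T$, compare two functions that vanish on $T\setminus\{x\}$ to find one that is 1 at $x$. Deduce that $|T|\le d$, and query $T$.
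3. If all the answers are 0, identify the surviving function and look for a 1 of it outside $T$.

Our proof needs no specifying set, no comparison of functions and no identification of the target. Its only invariant is that the missing label has not been lost. The saving over these three steps is modest compared with the saving over the original proof, and the principle underneath is classical. Our step is the contrapositive of the fact that each point of a minimal hitting set is alone in hitting some set (see Berge 1989). The same step underlies the notion of *breadth* of a semilattice (see Wehrung 2008, Sect. 5). Our contribution is to show that this step, applied directly to the sample, is the entire upper bound.

## 2 The model

Let $\mathcal F$ be a known nonempty class of functions from a nonempty domain $\mathcal X$ to $\{0,1\}$, and let $f\in\mathcal F$ be an unknown *target*. An algorithm is given a finite nonempty sample $S\subseteq\mathcal X$ and may *query* $f(x)$ for $x\in S$. It *output identifies* $S$ if it returns a set $S'\subseteq S$ with
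$$|S'|\le2\qquad\text{and}\qquad f(S')=f(S).$$
Its *active sample complexity* is the number of queries it makes. A randomized algorithm must be correct with probability one, and is charged its expected number of queries.

As in Fine and Mansour, a sample of size $s$ may repeat points, so we regard it as a set of at most $s$ points. We write $\mathcal F^S$ for the set of restrictions of functions in $\mathcal F$ to $S$. Logarithms are to base 2.

The definition does not require the returned points to have been queried. Theorems 1 and 2 hold with or without this requirement.

## 3 Transductive setting: the characterization

We first recall the dimension, and then prove the lower and the upper bound.

### 3.1 Separation dimension: definition

Let $b\in\{0,1\}$. A function *$b$-isolates $x$ in $T$* if $x$ is the unique point of $T$ at which it takes the value $b$. A set $T$ is *$b$-separated* if each of its points is $b$-isolated in $T$ by some function in $\mathcal F$. The *separation dimension* $d$ of $\mathcal F$ is the supremum of the sizes of finite sets that are 0-separated or 1-separated.

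A subset of a $b$-separated set is $b$-separated. Also $d\ge1$, since $\{x\}$ is $g(x)$-separated for any $g\in\mathcal F$.

### 3.2 Separation dimension: lower bound

Following Fine and Mansour, we hide one label at a random point of a separated set.

**Theorem 1** *Let $\mathcal F$ have separation dimension $d\le\infty$, and let $k=\min\{d,s\}$. There is a sample of size $s$ on which every algorithm makes at least $k/2-1$ queries in expectation, for some target.*

*Proof* We may assume $k\ge3$. Let $S$ be a $b$-separated set of $k$ points, and for each $x\in S$ let $f_x\in\mathcal F$ $b$-isolate $x$ in $S$. On target $f_x$ the output must contain $x$.

Fix random bits for which the algorithm is correct on all these targets, and answer $1-b$ until it has queried $k-2$ distinct points. It cannot stop earlier, because three unqueried points would all have to be in its output. Call the queried points $x_1,\dots,x_{k-2}$, in order, and the other two $x_{k-1},x_k$.

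On target $f_{x_j}$ the algorithm follows this run until it queries $x_j$, so it makes at least $\min\{j,k-2\}\ge j(k-2)/k$ queries. The average over the $k$ targets is therefore at least $(k-2)/2$. This remains true in expectation over the random bits, so some target has at least this expected cost. □

For $k\ge3$ the bound is at least $k/6$. It is thus $\Omega(\min\{d,s\})$, and $\Omega(s)$ when $d=\infty$.

### 3.3 Separation dimension: upper bound

**Theorem 2** *If $\mathcal F$ has finite separation dimension $d$, then every sample $S$ can be output identified deterministically with at most $d+1$ queries.*

*Proof* Query any $x_0\in S$, let $b=1-f(x_0)$ be the missing label, and set $T=S$. While $|T|>d$, the set $T$ is not $b$-separated, so it has a point that no function in $\mathcal F$ $b$-isolates in $T$; delete that point. We never delete the last point of $T$ with label $b$, because the target would $b$-isolate it.

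Now query the at most $d$ remaining points. If one has label $b$, return it together with $x_0$. Otherwise $b$ does not occur in $S$, and we return $x_0$. □

The bounds stated by Fine and Mansour follow at once.

**Corollary 1** *If $\mathcal F$ has finite separation dimension $d$, then every sample $S$ can be output identified with $O(d\log|S|\log|\mathcal F^S|)$ queries, and with $O(d^2\log^2|S|)$ queries.*

*Proof* If $|S|=1$ or $|\mathcal F^S|=1$, no query is needed. Otherwise both logarithms are at least 1, and $d+1\le2d\le2d^2$. □

This completes the proof of the characterization.

### 3.4 Remarks on the algorithm

**The exact constant** The last query can be omitted. Let $y$ be one of the remaining points, and query only the others. If none of them has label $b$, then $\{x_0,y\}$ is a correct output whatever the label of $y$. Hence $d$ queries suffice, and this cannot be improved.

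**Claim** *For every $d\ge2$ there are a class of separation dimension $d$ and a sample on which every deterministic algorithm needs $d$ queries in the worst case.*

*Proof* Let $S=\mathcal X=U\cup V$, where $U$ and $V$ are disjoint sets of size $d$. Let $\mathcal F$ consist of all $g$ with $g(u)\ge g(v)$ for every $u\in U$ and $v\in V$. A separated set cannot contain both $u\in U$ and $v\in V$, since either kind of separation would require a function with $g(u)=0$ and $g(v)=1$. As $U$ is 1-separated, the dimension is $d$.

Suppose an algorithm always stops within $d-1$ queries. Exchanging $U$ with $V$ and 0 with 1 preserves the class, so assume that its first query, if any, is in $V$. Answer 0 throughout. Two points $u,u'\in U$ remain unqueried, and the indicators of $\{u\}$, $\{u'\}$ and $\{u,u'\}$ are all consistent targets. They force the output to contain $u$, $u'$ and a third point, a contradiction. □

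**One pass** The deletion step needs only $d+1$ points at a time. After querying $x_0$, insert the points of $S$ one by one into an initially empty $T$, and perform a deletion whenever $|T|=d+1$. As before, the label $b$ is never lost once it has entered $T$. Each deletion takes at most $d+1$ tests of whether $\mathcal F$ realizes a given labeling of $d+1$ points. The algorithm never has to list or count the functions in $\mathcal F^S$.

## 4 Conclusion and open problems

For binary labels, the worst-case active sample complexity on samples of size $s$ lies between $\frac12\min\{d,s\}-1$ and $\min\{d,s\}$. Both bounds come directly from the definition of the separation dimension.

The definitions of Sect. 3.1 also make sense for $m$ labels. Running the deletion once for each label and querying all the remaining points finds every label in $S$ with at most $md$ nonadaptive queries. (Fine and Mansour report a multi-valued extension of their characterization, communicated by Srebro in 2006.) With this definition, however, the lower bound does not extend. Consider the functions on the real line that equal 2 at a single point, 1 to its left and 3 to its right. Here $d=\infty$, yet binary search needs only $O(\log s)$ queries. It would be interesting to find an equally short argument that captures this gain from adaptivity.

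## References

- Berge, C. (1989). *Hypergraphs: combinatorics of finite sets*. Amsterdam: North-Holland.
- Devale, T., Phillips, R., & Ramaswami, A. (2026). Self-directed apple tasting. arXiv:2611.06677.
- Dughmi, S., Haghifam, M., & Kalayci, Y. H. (2026). Adaptive generate-rank-verify: inference-time search with costly verification. arXiv:2605.17609.
- Fine, S., & Mansour, Y. (2007). Active sampling for multiple output identification. *Machine Learning*, 69, 213–228.
- Gilad-Bachrach, R. (2006). Personal communication to Fine and Mansour, reported in Fine and Mansour (2007).
- Hanneke, S. (2024). The star number and eluder dimension: elementary observations about the dimensions of disagreement. In *Proceedings of the 37th conference on learning theory*, PMLR 247 (pp. 2308–2359).
- Hanneke, S., & Shaeiri, A. (2026). Shattering, stars, and thresholds. arXiv:2612.37345.
- Hanneke, S., & Yang, L. (2015). Minimax analysis of active learning. *Journal of Machine Learning Research*, 16, 3487–3602.
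- Wehrung, F. (2008). Large semilattices of breadth three. arXiv:0804.1781.
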